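# One-Step Delays Make Newton Tracking Dimension Dependent: Matching Local Rate Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the local rate of the fully asynchronous Newton tracking recursion of Pan and Liu. Consider convex local losses on $\mathbb R^d$ with condition number $\kappa$, and doubly stochastic weights with second singular value at most $\sigma$. Put $\Lambda^*=\sqrt{(1+\sigma\kappa)(\min\{d,\kappa\}+\sigma\kappa)}$. We prove that the recursion attains the local rate $1-c/\Lambda^*$, where $c$ depends only on the delay bound and the mixing constants of the schedule. For $d\ge2$ and $\sigma\le1/2$, we construct instances with absolute mixing constants and constant delays of zero or one step on which no constant stepsize, regularization or damping beats $1-C/\Lambda^*$. On the complete graph, delays therefore raise the worst-case time constant from order $1$ to order $\sqrt{\min\{d,\kappa\}}$, a loss that a scalar analysis cannot detect. Reordering the gradient tracker removes this loss without extra communication.**

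## I. INTRODUCTION

We consider $n$ agents that solve

$$x^*=\arg\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only node $i$ knows $f_i$. The nodes wake up without coordination and work with stale messages. Pan and Liu [1] proposed that each node track both the global gradient and the global Hessian, and move along the resulting Newton direction. Their local convergence proof takes $d=1$, as is customary in asynchronous optimization. It requires a stepsize below $1/\kappa$, so its guaranteed rate is no better than $1-O(1/\kappa)$.

The local rate of Newton's method does not depend on $\kappa$, so one may hope for much more. We determine how much more is possible. The answer depends on $d$, and this dependence is caused by the delays.

**Asynchronous and Second-Order Methods.** ASY-SONATA [2] and APPG [3] are the linearly convergent first-order methods on which [1] builds. Sufficient stepsizes for gradient tracking under heterogeneous link delays are given in [4]. For synchronous Newton tracking, [5] obtains a $\kappa$-independent local rate by multi-step consensus. Newton–Raphson consensus [6] tolerates packet losses, but it tracks different quantities and is not covered by our lower bounds. The recent work [7] finds the exact worst-case rates of two synchronous gradient tracking methods, and there the worst Hessians are multiples of the identity. That entrywise absolute values govern asynchronous stability goes back to chaotic relaxation [8]. We know of no earlier lower bound for asynchronous Newton tracking, and of no guarantee for it that is sublinear in $\kappa$.

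### A. Major Contribution

The following results concern convex losses and doubly stochastic weights. The constant $c$ depends on the delay bound and the mixing constants.

- We prove the local rate $1-c/\Lambda^*$, and a matching lower bound for $d\ge2$ and $\sigma\le1/2$. Without delays, or for $d=1$, the rate $1-c/(1+\sigma\kappa)$ is attained. For $d\ge\kappa$, $\Lambda^*$ has the order of the geometric mean of $1+\sigma\kappa$ and the time constant $\kappa$ of gradient descent.
- We identify a quantity $\Lambda$ that controls the stepsize on each instance. For symmetric weights and quadratic losses with $\Lambda\ge64(1+\sigma\kappa)$, a stepsize of order $1/\Lambda$ cannot be exceeded. For least squares with one sample per node on the complete graph, $\Lambda$ is the norm of the entrywise absolute value of the hat matrix.
- We show that if each node sends its gradient increment before using it, the rate $1-c/(1+\sigma\kappa)$ holds under delays in every dimension.

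### B. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. For an aggregated variable $v=(v_i)$, let $\bar v=\frac1n\sum_iv_i$ and $\|v\|^2=\frac1n\sum_i|v_i|^2$, with the corresponding inner product. For an operator, $\|\cdot\|$ is the spectral norm. Matrices indexed by nodes act blockwise, and a vector of $\mathbb R^d$ is identified with its $n$ copies. We set $J=\mathbf 1\mathbf 1^\top/n$ and $\Delta v^k=v^k-v^{k-1}$. The symbols $\operatorname{abs}(K)$ and $K\le W$ are understood entrywise.

### C. Organization

Section II describes the model. Section III states and proves the bounds. Section IV gives explicit examples, and Section V concludes.

## II. PROBLEM SETTING AND ALGORITHM DEVELOPMENT

### A. Problem Setting

*Assumption 2.1:* The weight matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, has a positive diagonal, and satisfies $\|W-J\|\le\sigma$. Its directed graph is strongly connected.

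*Assumption 2.2:* Each $f_i$ is convex, with an $L_1$-Lipschitz gradient and a Lipschitz Hessian. Moreover, $\nabla^2F\succeq\mu I$ with $\mu>0$. We set $\kappa=L_1/\mu$ and $g=1+\sigma\kappa$.

Time is divided into ticks. At tick $k$, a set $\mathcal A^k$ of nodes is active. Every node counts as its own neighbor.

*Assumption 2.3:* There is an integer $D\ge0$ with the following properties.

1. Every node is active at least once in any $D+1$ consecutive ticks.
2. An active node $i$ holds a copy of each in-neighbor $j$'s variables, of age $\tau_{ij}^k\in\{0,\dots,D\}$. A negative time index refers to the initial value.
3. Node $j$ broadcasts its trackers at tick $l$ if $l=0$ or $j\in\mathcal A^{l-1}$. Each out-neighbor consumes this broadcast exactly once, at one of its active ticks in $[l,l+D]$.

For $i\in\mathcal A^k$, define

$$\mathbf{avg}_i^k(v)=\sum_jw_{ij}v_j^{k-\tau_{ij}^k},\qquad \mathbf{sum}_i^k(v)=\sum_{(j,l)}w_{ij}v_j^l,$$

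where $(j,l)$ runs over the broadcasts that $i$ consumes at tick $k$. Both expressions are zero for inactive nodes. Each operator has the form

$$\sum_{t=0}^DK_t^kv^{k-t},\qquad 0\le K_t^k\le W.\tag{2}$$

Our lower bounds use only *one-step schedules*. In these, all nodes are always active, each link has a constant delay of zero or one tick, and self-loops are undelayed. Splitting $W=W_0+W_1$ by delay, both operators equal $W_0v^k+W_1v^{k-1}$ for $k\ge1$.

### B. Asynchronous Newton Tracking

Start from $y_i^0=\nabla f_i(x_i^0)$ and $H_i^0=\nabla^2f_i(x_i^0)$, and let $d_i^k=(H_i^k+MI)^{-1}y_i^k$. Inactive nodes keep their variables. Active nodes perform

$$\begin{aligned}
x_i^{k+1}&=(1-\beta)x_i^k+\beta\,\mathbf{avg}_i^k(x-\alpha d),\\
y_i^{k+1}&=(1-\beta)y_i^k+\beta\,\mathbf{sum}_i^k(y)+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k),\\
H_i^{k+1}&=(1-\gamma)H_i^k+\gamma\,\mathbf{sum}_i^k(H)+\nabla^2f_i(x_i^{k+1})-\nabla^2f_i(x_i^k).
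\end{aligned}\tag{3}$$

The parameters are $\alpha>0$, $M\ge0$ and $\beta,\gamma\in(0,1]$. For $\beta=1$, this is the recursion [1, (8)] with the Hessian tracker of [1, Algorithm 1] and the fixed-weight averaging of [2]. The parameter $\beta$ extends the damping that [1] applies to $H$ to the other two variables.

The *mass* of $y$ is

$$m^k(y)=\frac1n\Big((1-\beta)\sum_iy_i^k+\beta\sum w_{ij}y_j^l\Big).$$

The second sum runs over broadcasts $(j,l)$ with $l\le k$ and receivers $i$ that have not consumed them before tick $k$. The mass of $H$ is defined in the same way with $\gamma$. Since $W$ is column stochastic, (3) preserves the identities

$$m^k(y)=\frac1n\sum_i\nabla f_i(x_i^k),\qquad m^k(H)=\frac1n\sum_i\nabla^2f_i(x_i^k).\tag{4}$$

The *state* at tick $k$ consists of the values of $(x,y,H)$ at ticks $k-D,\dots,k$. It is *admissible* if (4) holds. Let the scalars $h_i^k$ follow the recursion for $H$ without increments, starting from $h_i^0=1$. With $H^*=\nabla^2F(x^*)$, the *optimal trajectory* is $(x_i^k,y_i^k,H_i^k)=(x^*,0,h_i^kH^*)$.

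*Definition 2.4:* A number $\lambda\in(0,1)$ is a *local rate* if there is $\eta>0$ with the following property. Every run started at a tick $k_0\ge D$, from an admissible state within $\eta$ of the optimal trajectory, is well defined and satisfies $\|x^k-x^*\|=O(\lambda^k)$.

### C. A Reordered Implementation

In the *reordered* method, node $i$ stores $y_i=y_i^\circ+y_i'$ in two parts, initially with $y_i'=0$. When active, it updates

$$\begin{aligned}
y_i^\circ&\leftarrow(1-\beta)y_i^\circ+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k),\\
y_i'&\leftarrow(1-\beta)y_i'+\beta\,\mathbf{sum}_i^k(y),
\end{aligned}\tag{5}$$

and uses the direction $d_i=(H_i+MI)^{-1}y_i'$. The messages are the same as in (3). Both parts belong to the state and vanish on the optimal trajectory. This is an asynchronous version of the adapt-then-combine order of [9], which is also used in [5].

## III. CONVERGENCE ANALYSIS

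Following [2], [3], we use augmented variables indexed by $(i,t)$ with $0\le t\le D$.

For the decision variables, set $\tilde x^k_{i,t}=x_i^{k-t}$. The first line of (3) with $\alpha=0$ reads $\tilde x^{k+1}=\tilde A^k\tilde x^k$, where $\tilde A^k$ is row stochastic.

For the tracker, let $\tilde y^k_{i,t}$ be the part of $n\,m^k(y)$ that node $i$ will absorb at tick $k+t$. The retained part $(1-\beta)y_i^k$ is absorbed at the next activation of $i$. If the tracker receives an input $u^k$ at the active nodes, placed in the slots $(i,0)$, then

$$\tilde y^{k+1}=\tilde B^k(\tilde y^k+u^k),\qquad y_i^{k+1}=\tilde y^k_{i,0}+u_i^k\quad(i\in\mathcal A^k).\tag{6}$$

Here $\tilde B^k$ is column stochastic. The empty slot $(i,0)$ of an inactive node is mapped to itself.

The upper bound takes $\beta=\gamma$. Like the bounds in [1]–[3], it depends on mixing constants.

*Assumption 3.1:* There are an integer $B\ge1$ and $\epsilon>0$ such that, for all $k$:

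- any two rows of $\tilde A^{k+B-1}\cdots\tilde A^k$ are within total variation distance $1-\epsilon$;
- the same holds for any two columns of $\tilde B^{k+B-1}\cdots\tilde B^k$;
- $h_i^k\ge\epsilon$ for all $i$.

Lemma 3.5 shows that this assumption holds for every schedule when $\beta=\gamma=1/2$.

Define the normalized Hessians $Q_i=(H^*)^{-1/2}\nabla^2f_i(x^*)(H^*)^{-1/2}$, and let $Q=\operatorname{diag}(Q_i)$. They satisfy $0\preceq Q_i\preceq\kappa I$ and $\frac1n\sum_iQ_i=I$. Set

$$\Lambda(u,v)=\frac1n\sum_{i,j}w_{ij}\big|\langle Q_i^{1/2}u_i,Q_j^{1/2}v_j\rangle\big|,\qquad \Lambda=\max_{\|u\|=\|v\|=1}\Lambda(u,v),$$

$$\Lambda^*=\sqrt{g\,(\min\{d,\kappa\}+\sigma\kappa)}.$$

*Theorem 3.2 (upper bound):* Let $\beta=\gamma\in[1/2,1]$ and $M=0$, and let Assumptions 2.1–2.3 and 3.1 hold. There is $c>0$, depending only on $D,B,\epsilon$, such that $1-c\alpha$ is a local rate of (3) whenever

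$$0<\alpha\le\frac{c}{\Lambda+g}.$$

Moreover, $\Lambda+g\le2\Lambda^*$. If $D=0$, or if the reordered method (5) is used, the conclusion holds for all $0<\alpha\le c/g$.

*Theorem 3.3 (lower bounds):*

(a) Let Assumptions 2.1–2.2 hold with symmetric $W$ and quadratic losses, and suppose that $\Lambda\ge64g$. There is a one-step schedule on which (3) with $M=0$ has no local rate whenever $\alpha\beta\ge24/\Lambda$.

(b) Let $d\ge2$, $\kappa\ge1$ and $0\le\sigma\le1/2$. There are a symmetric $W\ge J/2$, quadratic losses satisfying Assumptions 2.1–2.2, and a one-step schedule, such that for all $\alpha,M,\beta,\gamma$, every local rate of (3) satisfies

$$\lambda\ge1-\frac{10^4}{\Lambda^*}.$$

For $\beta=\gamma\in[1/2,1]$, this schedule satisfies Assumption 3.1 with $D=1$, $B=2$ and $\epsilon=1/64$.

*Remark 3.4:* On the instances of part (b), the two theorems match up to an absolute factor in $1-\lambda$. These instances have $\nabla^2F=I$, and in the proof every $H_i$ is an exact multiple of it. The loss is therefore not caused by inaccurate Hessian estimates. We have not optimized the constants.

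Steps I–III prove Theorem 3.2, and Steps IV–V prove Theorem 3.3.

### A. Step I

We first obtain mixing estimates that contain no factor of $n$.

Regard $\tilde A^k$, in decreasing order of $k$, and $(\tilde B^k)^\top$, in increasing order, as Markov kernels. Both chains have the following structure. When the chain is at $(i,0)$ and $i$ is active, it has an *opportunity*. It then jumps with probability $\beta$ to a node drawn from row $i$ of $W$ or $W^\top$, respectively. In all other cases it keeps its node. Any $2D+1$ consecutive steps contain an opportunity.

*Lemma 3.5:* Let $\beta=\gamma=1/2$, and choose $r\ge1$ with $W^r\ge J/2$, which is possible by Assumption 2.1. Every schedule obeying Assumption 2.3 satisfies Assumption 3.1 with $B=(r+1)(2D+1)$ and $\epsilon=2^{-B-1}$.

*Proof:* Consider the paths of length $B$ that jump at the first $r$ opportunities and at no later one. From any start, those ending at node $j$ have total probability at least $2^{-B}/(2n)$.

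Each such path declines at least one opportunity at $j$, and from then on it visits $(j,0)$ at every activation of $j$. Its final slot therefore depends only on $j$. This proves both total variation bounds.

For $k\ge B$, the number $h_j^k$ is the mass absorbed at the last activation of $j$ before tick $k$. Since $\tilde h^{k-B}$ has total mass $n$, the same paths give $h_j^k\ge2^{-B-1}$. For $k<B$, we have $h_j^k\ge2^{-k}$. ∎

In the rest of Steps I–III, the constants $C$, $\rho<1$ and $\lambda_0<1$ depend only on $D,B,\epsilon$. Relabel the starting tick as $0$, fix a horizon $N$, and put

$$[v]=\max_{0\le k\le N}\lambda^{-k}\|v^k\|,\qquad\lambda\in[\lambda_0,1].$$

We write $X\lesssim Y$ if $X\le CY+C'\iota$, where $\iota$ is the norm of the initial data. The constant $C'$ may depend on the instance and on $\alpha$, but not on $N$ or the starting tick. Weighted norms and the small-gain argument below are used as in [2].

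*Lemma 3.6:* Under Assumption 3.1, the following hold for $\lambda_0$ close enough to $1$.

(a) There are stochastic vectors $\psi^k$ such that, if $\tilde x^{k+1}=\tilde A^k\tilde x^k+\delta^k$ and $x_\psi^k=(\psi^k)^\top\tilde x^k$, then

$$x_\psi^{k+1}=x_\psi^k+(\psi^{k+1})^\top\delta^k,\qquad [x-x_\psi]+[\Delta x_\psi]\lesssim[\delta].$$

They satisfy $|(\psi^k)^\top v|\le C\|v\|$. The numbers $c_k=\sum_{i\in\mathcal A^k}\psi^{k+1}_{i,0}\in[0,1]$ sum to at least $1$ over any $2D+1$ consecutive ticks.

(b) A tracker (6) with input $u$ satisfies $[y/h-m(y)]\lesssim[u]$.

*Proof:* Let $\Phi_t$ be a product of $t$ consecutive kernels of either chain. The probability that the $l$-th jump occurs and lands at a given node is at most the corresponding entry of $W^l$ or $(W^\top)^l$. Hence the column sums of $\Phi_t$ are at most $(D+1)(t+1)$.

Let $\Pi$ be the orthogonal projection onto zero-sum vectors. The absolute row sums of $\Pi\Phi_t$ are at most $2(1-\epsilon)^{\lfloor t/B\rfloor}$, and its absolute column sums are at most $2(D+1)(t+1)$. The Schur test gives

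$$\|\Pi\Phi_t\|\le C\rho^t.\tag{7}$$

If $\Phi_{t+1}=P\Phi_t$ for one more kernel $P$, then $\Phi_{t+1}-\Phi_t=(P-I)\Pi\Phi_t$. These differences decay geometrically, so $\|\Phi_t\|\le C$.

(a) It follows that $\tilde A^{k+t-1}\cdots\tilde A^k$ converges to a matrix $\mathbf 1(\psi^k)^\top$ of norm at most $C$, with error at most $C\rho^t$. Also $(\psi^k)^\top=(\psi^{k+1})^\top\tilde A^k$. Unrolling the recursion gives the stated estimates. Finally, $c_k$ is the probability of an opportunity at step $k$ for the chain with marginals $\psi$.

(b) We have $\|\tilde h^k\|\le C$, because the entries of $\tilde h$ initially lie in $[0,1]$. The vector $z^k=\tilde y^k-\tilde h^km^k(y)$ has zero sum and satisfies

$$z^{k+1}=\tilde B^k(z^k+u^k-\tilde h^k\bar u^k).$$

The added term also has zero sum, so (7) gives $[z]\lesssim[u]$. For active $i$, (6) yields

$$y_i^{k+1}/h_i^{k+1}-m^k(y)=(z^k_{i,0}+u_i^k)/h_i^{k+1}.$$

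Now use $h\ge\epsilon$, the identity $m^{k+1}(y)-m^k(y)=\bar u^k$, and the bounded gaps between activations. ∎

### B. Step II

Delays split $W$ into the pieces $K_t^k$ of (2), which need not inherit its spectral properties. The next result bounds all such pieces. The lifting $a\mapsto aa^\top$ in its proof is familiar from bounds on projection constants [10], [11].

*Proposition 3.7:* If $\operatorname{abs}(K)\le W$, then

$$\|Q^{1/2}KQ^{1/2}\|\le\Lambda\le\Lambda^*,\qquad \max\{\|Q^{1/2}K\|^2,\|KQ^{1/2}\|^2\}\le2g.$$

*Proof:* The first inequality follows from the definition of $\Lambda$. For the second, take $\|u\|=\|v\|=1$ and put $a=Q^{1/2}u$ and $b=Q^{1/2}v$. Define $P_i=a_ia_i^\top/|a_i|$ and $R_j=b_jb_j^\top/|b_j|$, with $0/0=0$. By Cauchy–Schwarz,

$$\Lambda(u,v)^2\le\Big(\frac1n\sum_{i,j}w_{ij}|a_i||b_j|\Big)\Big(\frac1n\sum_{i,j}w_{ij}\langle P_i,R_j\rangle\Big).$$

Write $W=J+(W-J)$ in each factor. Since $\|P\|=\|a\|\le\sqrt\kappa$ and $\|R\|=\|b\|\le\sqrt\kappa$, the part $W-J$ contributes at most $\sigma\kappa$ to each.

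In the first factor, $J$ contributes at most $\min\{d,\kappa\}$. Indeed, $\frac1n\sum_i\operatorname{tr}Q_i=d$, so

$$\Big(\frac1n\sum_i|a_i|\Big)^2\le\frac1n\sum_i\|Q_i\|\le\min\{d,\kappa\},$$

and the same holds for $b$.

In the second factor, $J$ contributes $\langle\bar P,\bar R\rangle\le1$. Indeed, for every matrix $X$,

$$\langle X,\bar P\rangle\le\frac1n\sum_i|XQ_i^{1/2}|\,|u_i|\le\Big(\frac1n\sum_i\operatorname{tr}(XQ_iX^\top)\Big)^{1/2}=|X|,$$

and the same holds for $\bar R$. Thus $\Lambda\le\Lambda^*$.

For the last bound, let $\|v\|=1$, $p_j=|v_j|$ and $V_j=v_jv_j^\top/|v_j|$. Choose $a_i=Q_i^{1/2}e_i$, with $e_i$ a unit vector, so that $|Q_i^{1/2}(Kv)_i|=\langle a_i,(Kv)_i\rangle$. Then $a_ia_i^\top\preceq Q_i$, and Cauchy–Schwarz gives

$$\begin{aligned}
|Q_i^{1/2}(Kv)_i|^2&\le(Wp)_i\,a_i^\top(WV)_ia_i\\
&=\bar p\,a_i^\top\bar Va_i+((Wp)_i-\bar p)\,a_i^\top\bar Va_i+(Wp)_i\,a_i^\top((WV)_i-\bar V)a_i.
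\end{aligned}$$

We have $\operatorname{tr}\bar V=\bar p\le1$, $\|p\|=\|V\|=1$ and $|a_i|^2\le\kappa$. The averages of the three terms are therefore at most $1$, $\sigma\kappa$ and $\sigma\kappa$. This bounds $\|Q^{1/2}K\|^2$. Applying it to $K^\top$ and $W^\top$ bounds $\|KQ^{1/2}\|^2$. ∎

Since $g\le\Lambda^*$, we obtain $\Lambda+g\le2\Lambda^*$.

### C. Step III

*1) The linearized system:* Use the coordinates $(H^*)^{1/2}(x-x^*)$ and $(H^*)^{-1/2}y$, still denoted by $x$ and $y$. Linearizing along the optimal trajectory gives the direction $y/h$, the gradient increment $Q\Delta x$, and the conservation law $m(y)=\overline{Qx}$.

Let $\|v\|_Q=\|Q^{1/2}v\|$, and define $[v]_Q$ accordingly. We have $|\overline{Qv}|\le\|v\|_Q$, and $\|v\|_Q=\|v\|$ if all blocks of $v$ are equal. Multiplying the blocks by scalars in $[0,1]$ increases neither $\|v\|$ nor $\|v\|_Q$. By (2) and Proposition 3.7, both $\mathcal K=\mathbf{avg}$ and $\mathcal K=\mathbf{sum}$ satisfy

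$$[\mathcal Kv]\lesssim[v],\quad[\mathcal Kv]_Q\lesssim\sqrt g\,[v],\quad[\mathcal KQv]\lesssim\sqrt g\,[v]_Q,\quad[\mathcal KQv]_Q\lesssim\Lambda[v]_Q.\tag{8}$$

We also use the following fact, which holds because $1-\beta\le1/2$, once $\lambda_0>2^{-1/(D+1)}$.

**(F)** If $v_i^{k+1}=(1-\beta\mathbf 1_{i\in\mathcal A^k})v_i^k+r_i^{k+1}$, then $[v]_Q\lesssim[r]_Q$.

Set $\lambda=\exp(-\alpha/(8D+4))$, which exceeds $\lambda_0$ when $c$ is small. Define the optimization and consensus errors

$$E_o=[x_\psi],\qquad E_c=[x-x_\psi]_Q+[\Delta x_\psi].$$

We separate each node's own recent increments from the rest of its tracker. Let $p$ be zero initially, and let

$$p_i^{k+1}=(1-\beta\mathbf 1_{i\in\mathcal A^k})p_i^k+\Delta x_i^{k+1}.$$

By (F), $[p]_Q\lesssim E_c$. The remainder $y'=y-Qp$ is a tracker with input $\beta\,\mathbf{sum}(Qp)$. Its mass satisfies

$$m(y')-x_\psi=\overline{Q(x-x_\psi)}-m(Qp).$$

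Here $m^k(Qp)$ is a sum of $D+1$ terms $\frac1n\sum_j\theta_jQ_jp_j^{k-t}$ with $\theta_j\in[0,1]$. Hence $[m(y')-x_\psi]\lesssim E_c$. Lemma 3.6(b) and (8) now give

$$[y'/h-x_\psi]\lesssim\sqrt g\,E_c.\tag{9}$$

The perturbation of the averaging step is

$$\delta^k=-\alpha\beta\,\mathbf{avg}^k(y/h)=-\alpha\beta(\mathbf 1_{\mathcal A^k}x_\psi^k+e^k),$$

where

$$e=\mathbf{avg}(Qp/h)+\mathbf{avg}(y'/h-x_\psi)+s,\qquad s^k=\mathbf{avg}^k(x_\psi)-\mathbf 1_{\mathcal A^k}x_\psi^k.\tag{10}$$

Since $s^k=\sum_t(K_t^k\mathbf 1)(x_\psi^{k-t}-x_\psi^k)$, we have $[s]+[s]_Q\lesssim[\Delta x_\psi]$. From (8), (9) and $h\ge\epsilon$,

$$[e]\lesssim\sqrt g\,E_c,\qquad[e]_Q\lesssim(\Lambda+g)E_c.\tag{11}$$

Lemma 3.6(a) then yields

$$[x-x_\psi]+[\Delta x_\psi]\lesssim\alpha(E_o+\sqrt g\,E_c).\tag{12}$$

Next, $x-x_\psi$ satisfies the recursion in (F) with

$$r^{k+1}=\beta\,\mathbf{avg}^k(x-x_\psi)+\beta s^k+\delta^k-\Delta x_\psi^{k+1}.$$

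Using (8), (11) and (12), we get

$$E_c\lesssim\alpha\sqrt g\,E_o+\alpha(\Lambda+g)E_c.$$

For small $c$, this implies $E_c\lesssim\alpha\sqrt g\,E_o$.

Finally,

$$x_\psi^{k+1}=(1-\alpha\beta c_k)x_\psi^k-\alpha\beta(\psi^{k+1})^\top e^k.$$

By Lemma 3.6(a), a product of $t$ consecutive factors $1-\alpha\beta c_k$ is at most $2\lambda^{2t}$. Therefore

$$E_o\lesssim\frac{\alpha}{1-\lambda}[e]\lesssim\sqrt g\,E_c\lesssim\alpha g\,E_o.$$

For small $c$, both errors are at most $C'\iota$, uniformly in $N$. By (9), (12) and $h_i^k\le n$, so are $[x]$ and $[y]$. Thus, under its conservation law, the linearized system has gain at most $C'\lambda^t$ over $t$ ticks, from every starting tick.

The quantity $\Lambda$ entered only through the first term of (10). If $D=0$, it can be replaced by $\|Q^{1/2}WQ^{1/2}\|\le1+\sigma\kappa=g$. For the reordered method that term is absent. In that case $y^\circ$ differs from $Qp$ by an initial term decaying like $2^{-k/(D+1)}$, which changes only $C'$. In both cases, $\alpha\le c/g$ suffices.

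*2) The nonlinear system:* Let $\zeta^k$ collect the components $x-x^*$ and $y$ of the state. Suppose that the initial Hessian error and all $\|\zeta^l\|$ with $l\le k$ are at most $\eta'$. Lemma 3.6(b) with weight $1$, applied to $H-hH^*$, shows together with (4) that the Hessian error is $O(\eta')$ up to tick $k$.

Since $h\ge\epsilon$, the directions are well defined for small $\eta'$, and

$$\zeta^{k+1}=\mathcal L^k\zeta^k+O(\eta'\|\zeta^k\|),$$

where the linearized maps $\mathcal L^k$ are uniformly bounded. By (4), $\zeta^k$ violates the linear conservation law by $O(\|\zeta^k\|^2)$. Subtracting $h$ times this violation from $y$ restores the law.

Fix $T$ with $C'\lambda^T\le\frac12\lambda^{T/2}$. For small $\eta'$, each block of $T$ ticks multiplies $\|\zeta\|$ by at most $\lambda^{T/2}$, with bounded growth inside the block. If $\eta$ is small enough relative to $\eta'$, induction over the blocks keeps the run in this regime. Hence $\sqrt\lambda\le1-c\alpha$ is a local rate. This proves Theorem 3.2. ∎

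### D. Step IV

Consider quadratic losses and a one-step schedule. Then $h^0=\mathbf 1$, $0<h^1\le\mathbf 1$, and

$$h^{k+1}=(1-\gamma)h^k+\gamma(W_0h^k+W_1h^{k-1}).$$

The associated Markov chain has a single recurrent class, which is aperiodic because the self-loops are undelayed. Thus $h^k\to h^\infty\mathbf 1$ with $h^\infty\in(0,1]$. The choice $H_i\equiv h^\infty H^*$ is stationary and satisfies (4). At late ticks it is arbitrarily close to the optimal trajectory, so it is an allowed start in Definition 2.4.

Make this choice, and suppose that $M=0$ or $H^*=I$. In the coordinates of Step III, the recursion is then linear and time invariant. Put

$$\hat\alpha=\frac{\alpha\beta}{h^\infty+M},\qquad W(z)=W_0+z^{-1}W_1,\qquad S(z)=(z-1+\beta)I-\beta W(z).$$

For real $z\ne0,1$, the sequence $z^k(x,y)$ is a solution exactly when

$$S(z)x=-\hat\alpha W(z)y,\qquad S(z)y=(z-1)Qx.\tag{13}$$

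We call $z$ a *mode* if (13) has a solution with $x\ne0$. Such a solution is admissible, since $m(y)-\overline{Qx}$ is both constant in $k$ and proportional to $z^k$. It can be scaled to be arbitrarily small. Hence **every local rate is at least $|z|$, for every mode $z$**.

*Proposition 3.8:* Let $W$ be symmetric, $\|u\|=1$, and $\Lambda(u,u)\ge32g$. Put $a=Q^{1/2}u$, and delay exactly the links with $\langle a_i,a_j\rangle<0$. If $\hat\alpha\ge12/\Lambda(u,u)$, there is a mode $z\le-2$.

*Proof:* For $z\le-2$, the matrix $W(z)$ is symmetric with norm at most $1$, so $S(z)$ is invertible. The matrix

$$G(z)=(1-z)W(z)S(z)^{-2}$$

is symmetric, continuous in $z$, and tends to zero as $z\to-\infty$.

Let $K=W(-2)=W_0-W_1/2$ and $b=3-\beta$. For $|\omega|\le1$, put $b'=b+\beta\omega\ge1$. Then

$$\frac{\omega}{b'^2}=\frac1{b^2}\Big(\omega-\beta\omega^2\frac{b+b'}{b'^2}\Big)\ge\frac{\omega-4\omega^2}{b^2}.$$

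Consequently, $G(-2)\succeq3b^{-2}(K-4K^2)$.

The choice of delays gives $\langle a,Ka\rangle\ge\Lambda(u,u)/2$, and Proposition 3.7 gives $\|Ka\|^2\le2g$. Hence

$$\langle u,Q^{1/2}G(-2)Q^{1/2}u\rangle\ge\frac3{b^2}\Big(\frac{\Lambda(u,u)}2-8g\Big)\ge\frac{\Lambda(u,u)}{12}.$$

By continuity, the largest eigenvalue of $\hat\alpha Q^{1/2}G(z)Q^{1/2}$ equals $1$ at some $z\le-2$. Let $v$ be a corresponding eigenvector, and set

$$x=\hat\alpha G(z)Q^{1/2}v,\qquad y=(z-1)S(z)^{-1}Qx.$$

Then $Q^{1/2}x=v\ne0$, and (13) holds. ∎

*Proof of Theorem 3.3(a):* Let $(u,v)$ attain $\Lambda$. Choose $t_i\in\{u_i,v_i\}$ independently and uniformly, so that $\mathbb E\|t\|^2=1$. We have $\mathbb E\Lambda(t,t)\ge\Lambda/2$. For the off-diagonal terms this uses the symmetry of $W$, and for the diagonal terms it uses $|a|^2+|b|^2\ge2|\langle a,b\rangle|$.

Thus some unit vector $t$ has $\Lambda(t,t)\ge\Lambda/2\ge32g$. Apply Proposition 3.8, noting that $\hat\alpha\ge\alpha\beta$ when $M=0$. ∎

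### E. Step V

We now prove Theorem 3.3(b). All instances have $f_i(x)=\frac12x^\top Q_ix$, with $H^*=I$, $\mu=1$ and $L_1=\kappa$. Coordinates not mentioned below are decoupled and have curvature $1$ at every node. The last coordinate is always of this kind.

If $u\ne0$ satisfies $W(z)u=\omega u$ and $Qu=\ell u$, then (13) shows that $z$ is a mode whenever

$$(z-1+\beta-\beta\omega)^2=\hat\alpha\,\ell\,\omega(1-z)\ne0.\tag{14}$$

*1) Small stepsizes are slow:* Suppose that $\hat\alpha\le1/4$. In the last coordinate, take $z=1-\theta$ with $0<\theta\le2\hat\alpha$. Let $\omega$ be the Perron root of $W(z)$. It is continuous in $z$ and lies in $[1,1/z]$. Equation (14) becomes

$$(\theta+\beta(\omega-1))^2=\hat\alpha\omega\theta.$$

As $\theta\to0$, the left side is $O(\theta^2)$ and is the smaller one. At $\theta=2\hat\alpha$ it is at least the right side, because $\omega\le2$. Hence there is a mode $z\ge1-2\hat\alpha$.

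It remains to construct an instance on which the existence of a local rate forces $\hat\alpha\le2500/\Lambda^*$ whenever $\Lambda^*>10^4$. For smaller $\Lambda^*$ the claimed rate bound is trivial. Put $q=\min\{d-1,\lfloor\kappa/2\rfloor\}$. Since $\min\{d,\kappa\}\le2q+2$,

$$(\Lambda^*)^2\le2g(q+g).$$

*2) The case $q<2^{14}g$:* Here $\Lambda^*\le182g$. Take $n=2\lfloor\kappa\rfloor$ and $W=(1-\sigma)J+\sigma I$, with no delays. In the first coordinate, give curvature $\lfloor\kappa\rfloor$ to two nodes and curvature $0$ to the others. The vector $u=(1,-1,0,\dots,0)$ has $\omega=\sigma$ and $\ell=\lfloor\kappa\rfloor$.

If $\Lambda^*>10^4$, then $\sigma\kappa\ge1$, so $\ell\omega\ge g/4$. At $z=-2$, the left side of (14) is at most $9$ and the right side is at least $3\hat\alpha g/4$. As $z\to-\infty$, the left side dominates. Thus there is a mode $z\le-2$ unless $\hat\alpha<12/g\le2184/\Lambda^*$.

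*3) The case $q\ge2^{14}g$:* Here $\Lambda^*\le2\sqrt{qg}$. Set

$$p=\lfloor\kappa/q\rfloor\ge2,\qquad n=p2^q,\qquad t=\sqrt{2p\sigma}\le1.$$

Label $2^q$ of the nodes by the points $\xi\in\{\pm1\}^q$. On the first $q$ coordinates, node $\xi$ has Hessian $p\,\xi\xi^\top$, and the unlabeled nodes have Hessian zero. These Hessians average to $I$ and have norm at most $pq\le\kappa$.

All weights equal $1/n$, except those between two labeled nodes, which are

$$w_{\xi\xi'}=\frac{1+\phi(\xi,\xi')}{2n},\qquad \phi(\xi,\xi')=\frac12\prod_{l=1}^q(1+t\xi_l\xi_l')+\frac12\prod_{l=1}^q(1-t\xi_l\xi_l').$$

The kernel $2^{-q}\phi$ is the even part of the standard noise operator on the cube [12]. The character $\prod_{l\in U}\xi_l$ has eigenvalue $t^{|U|}$ if $|U|$ is even, and $0$ otherwise. Therefore $W$ is symmetric and doubly stochastic, $W\ge J/2$, and

$$\|W-J\|\le t^2/(2p)=\sigma.$$

In $W$, the correlations $+t$ and $-t$ cancel to first order. Delaying the negatively correlated links destroys this cancellation.

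To see this, take $u_\xi=\sqrt{p/q}\,\xi$ on the labeled nodes and $u_i=0$ elsewhere. Then $\|u\|=1$ and $Q_\xi^{1/2}u_\xi=p\xi$. For independent uniform $\xi,\xi'$,

$$\Lambda(u,u)=\tfrac12\,\mathbb E\big[(1+\phi(\xi,\xi'))\,|\langle\xi,\xi'\rangle|\big].$$

The variable $\langle\xi,\xi'\rangle$ has second moment $q$ and fourth moment at most $3q^2$. Hölder's inequality gives $\mathbb E|\langle\xi,\xi'\rangle|\ge\sqrt{q/3}$. Under the two product densities in $\phi$, its mean is $\pm tq$. Also $tq\ge\sqrt{q\sigma\kappa}$, because $2pq\ge\kappa$. Thus

$$\Lambda(u,u)\ge\tfrac12\big(\sqrt{q/3}+\sqrt{q\sigma\kappa}\big)\ge\tfrac14\sqrt{qg}\ge32g.$$

On the schedule of Proposition 3.8, a local rate requires $\hat\alpha<48/\sqrt{qg}\le96/\Lambda^*$.

*4) Mixing constants:* Call a node a *hub* if all its links are undelayed and have weight at least $1/(2n)$. In the first construction every node is a hub, and in the second every unlabeled node is. So at least half of the nodes are hubs.

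Let $\beta=\gamma\ge1/2$. From any $(i,0)$, either chain moves to each hub slot $(j,0)$ with probability at least $1/(4n)$. From any slot, it therefore reaches each hub slot in two steps with probability at least $1/(32n)$. This gives an overlap of at least $1/64$. Finally, $h_i^1\ge1/4$, and later values of $h$ are convex combinations of earlier ones. This proves Theorem 3.3. ∎

## IV. EXAMPLES

### A. Least Squares

*1) An arbitrary data set:* Let $W=J$ and $f_i(x)=\frac12(o_i^\top x-b_i)^2$. Suppose that the matrix $O$ with rows $o_i^\top$ has rank $d$, and let $P=O(O^\top O)^{-1}O^\top$ be its hat matrix. Then $Q_i=q_iq_i^\top$ with $\langle q_i,q_j\rangle=nP_{ij}$, so

$$\Lambda=\|\operatorname{abs}(P)\|.$$

Fix $D\ge1$, $\beta=\gamma=1/2$ and $M=0$, and suppose that $\Lambda\ge64$. By Lemma 3.5 and the two theorems, the supremum of the stepsizes that have a local rate on every schedule is $\Theta(1/\|\operatorname{abs}(P)\|)$. The constants depend only on $D$. Without delays, a constant stepsize works.

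By a formula of Chalmers and Lewicki (see [10, Theorem 1.1]), the maximum of $\|\operatorname{abs}(P)\|$ over all data sets is the maximal relative projection constant of $d$-dimensional subspaces of $\ell_\infty^n$. In this case Proposition 3.7 recovers the classical Kadec–Snobar bound $\sqrt d$.

*2) A small instance with the standard initialization:* Theorem 3.3 allows any admissible start near the optimum, and its network can be exponentially large. On the complete graph, neither feature is needed.

Let $q\ge2^{11}$ be a power of two, and set $n=4q$, $d=q+1$ and $W=J$. Let $u_1,\dots,u_n\in\mathbb R^q$ consist of the standard basis, a normalized Hadamard basis, and their negatives. Define

$$f_i(x',x'')=\frac q2\langle u_i,x'\rangle^2+\frac12(x'')^2.$$

Then $H^*=I$, $\kappa=q$ and $x^*=0$. Delay exactly the links with $\langle u_i,u_j\rangle=-1/\sqrt q$.

*Proposition 4.1:* Run (3) with $\beta=\gamma=1$ from $x_i^0=(u_i,1)$ and the standard initialization. For all $\alpha>0$ and $M>0$, either the iterates diverge exponentially, or

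$$\|x^k-x^*\|\ge(1-22/\sqrt q)^k\quad\text{for all }k.$$

Without delays, the choice $\alpha=1+M$ gives $x^2=x^*$.

*Proof:* The delayed in-neighbors of $i$ form an orthonormal basis with sum $-\sqrt q\,u_i$. With $\theta=1/(4\sqrt q)$, this gives $W_1u=-\theta u$ and $W_0u=\theta u$. It also shows that $W_1$ and $W_0$ map the family $(Q_i)$ to $I/4$ and $3I/4$. Hence $H_i^k=h_kI$ for $k\ge1$, with $h_k\in[3/4,1]$.

Put $a=\alpha/(1+M)$. For $k\ge1$, put $\alpha_k=\alpha/(h_k+M)\in[a,4a/3]$.

Suppose first that $a\ge16/\sqrt q$. The first blocks of $x_i^k$ and $y_i^k$ have the form $(-1)^kX_ku_i$ and $(-1)^kqY_ku_i$. Let $V_k=\alpha_kqY_k-X_k$, with $\alpha_0=\alpha/(q+M)$. Then $X_0=Y_0=1$, $X_1=0$, $Y_1=1-\theta$, and for $k\ge1$,

$$X_{k+1}=\theta(V_k+V_{k-1}),\qquad Y_{k+1}=X_{k+1}+X_k-\theta(Y_k+Y_{k-1}).$$

Assume that $Y_k>0$ and $X_k,X_{k-1},Y_{k-1}\in[0,2Y_k]$, as is true for $k=1$. Since $\theta\alpha_kq\ge4$ and $\theta\le1/4$,

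$$X_{k+1}\ge3Y_k,\qquad Y_{k+1}\ge X_{k+1}-\tfrac34Y_k\ge\tfrac34X_{k+1}\ge\tfrac94Y_k.$$

The induction continues, and the iterates diverge exponentially.

Now suppose that $a<16/\sqrt q$. In the last coordinate all nodes share values $\xi_k$ and $\upsilon_k$ of $x$ and $y$. Here $\alpha_0=a$, and every $\alpha_k$ is at most $\bar a=22/\sqrt q\le1/2$. With $v_k=\xi_k-\alpha_k\upsilon_k$ and $v_{-1}=v_0$, equations (3) and (4) give

$$\xi_{k+1}=\tfrac34v_k+\tfrac14v_{k-1},\qquad\upsilon_{k+1}=\xi_{k+1}-\tfrac14\upsilon_k.$$

If $0<\upsilon_l\le\xi_l$ for all $l\le k$, then $\xi_{k+1}\ge\frac38\xi_k$, so the same inequalities hold at $k+1$. Therefore $v_k\ge(1-\bar a)\xi_k$ for all $k$, and $\xi_k\ge(1-\bar a)^k$ by induction.

Without delays, all blocks of $x^1$ agree, $H_i^1=I$, and $\bar y^1=x^1$. Thus $x^2=(1-a)x^1$. ∎

The recursion is linear in $x^0$, so the starting point can be scaled to be arbitrarily close to $x^*$.

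### B. Two Cases With No Gain Over Gradient Descent

*1) Nonconvex local losses:* The assumptions of [1] allow nonconvex $f_i$, but Theorem 3.2 does not extend to them. Take $n=4$, $d=2$, $W=J$ and $\kappa\ge32$. Let the first-coordinate curvatures be $\kappa,\kappa,2-\kappa,2-\kappa$, and let the second coordinate have curvature $1$. Delay only the two links between nodes $1$ and $2$.

For $u=(1,-1,0,0)$ we have $\ell=\kappa$ and $\omega=(1-1/z)/4$. Comparing the two sides of (14) at $z=-2$ and as $z\to-\infty$ gives a mode $z\le-2$ once $\hat\alpha\ge8/\kappa$. By the first part of Step V, every local rate is at least $1-16/\kappa$.

*2) Stepping after averaging:* The pseudocode of [1, Algorithm 2] subtracts the step after averaging, unlike the recursion analyzed there. Take $\beta=1$, $W=J$, no delays, and the losses of the first construction in Step V. The update becomes $x^{k+1}=Jx^k-\hat\alpha y^k$.

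The vector $(1,-1,0,\dots,0)$ yields $z^2+\hat\alpha\lfloor\kappa\rfloor(z-1)=0$, which has a root $z\le-1$ when $\hat\alpha\lfloor\kappa\rfloor\ge1/2$. The last coordinate yields $z=1-\hat\alpha$. With this order, every local rate is at least $1-1/\kappa$.

## V. CONCLUSIONS

For convex losses, doubly stochastic weights and bounded delay and mixing constants, the local rate of asynchronous Newton tracking can be improved to $1-c/\Lambda^*$. For $d\ge2$ and $\sigma\le1/2$, no choice of constant parameters improves it further in the worst case. The obstruction comes from delays aligned with the geometry of the local Hessians, and the reordered tracker avoids it.

Our upper bound is local, and our lower bounds concern the Newton tracking recursion rather than all second-order methods. The sharp dependence on $D$, the case of unbalanced weights, and the effect of several asynchronous consensus rounds per gradient remain open.
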